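# Switching in dependent Bernoulli bandits with geometric termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernoulli bandit is played until the first failure, with an infinite horizon and a discount factor $\alpha\in(0,1)$. Berry and Viscusi showed that switching is never necessary when the machines are independent. Here they may be dependent. For two machines we determine exactly which strategies can be optimal, excluding only priors under which the machines are known to be identical once each has succeeded. The criterion is an explicit condition on the set $T$ of switching stages, and it is the same for every $\alpha$. It implies the Müntz condition $\sum_{t\in T}1/t<\infty$ and is implied by $\sum_{t\in T}\log\log(t+2)/t<\infty$. Every strategy that satisfies it is uniquely optimal for some prior density. With three machines the restriction disappears: there is a prior whose unique optimal strategy leaves the winning machine at every stage.

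*Keywords:* Bernoulli bandit; dependent machines; stay-on-a-winner; geometric termination; Müntz condition.

## 1. Introduction

A basic question about a Bernoulli bandit is whether a machine that has just succeeded should be used again. For the classical two-armed problem, Berry [2] proved that it should when the machines are independent. Bradt, Johnson and Karlin [5] had shown that dependence can overturn this rule, and Samaranayake [10] established it under certain forms of dependence.

Berry and Viscusi [4] studied the problem in which play ends at the first failure, as when a patient dies or a worker is dismissed. They showed that a single machine may be used throughout in two cases. In one, there is only a terminal reward and the prior is arbitrary. In the other, discounting is geometric and the machines are independent. Berry and Fristedt [3] extended the second result to superregular discount sequences.

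This paper treats the remaining case of [4]: geometric discounting with dependent machines. Dependence arises whenever the machines act on the same subject, and the problem has reappeared in models of a customer who leaves after one poor recommendation. For two machines and a two-point prior, Ben-Porat, Cohen, Leqi, Lipton and Mansour [1] showed that one switch may be needed and that one suffices. Keinan and Ben-Porat [7, 8] proved that optimal strategies eventually stop switching when the prior has finite support and satisfies a separation condition.

We ask how much of the stay-on-a-winner rule survives under a general prior. For two machines the answer is exact. Apart from a degenerate case in which choices become immaterial, a strategy is optimal for some prior if and only if its set of switching stages is *sparse*, in the sense of (2.2) below. Thus infinitely many switches can be required, but their reciprocals must have a finite sum. For example, it can be uniquely optimal to switch precisely after the stages $1,4,9,\ldots$. No nondegenerate prior makes it optimal to switch precisely after the primes.

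Section 2 gives the definitions. Section 3 shows that sparseness is necessary, and Section 4 that it is sufficient. Section 5 shows that three machines behave differently: it can be uniquely optimal never to stay on a winner. This contrasts with the results of [4], which do not depend on the number of machines.

The analytic tools are classical. Counting and prescribing the zeros of a transform is the method of the usual proof of the Müntz–Szász theorem [9, Chapter 15]. Bürgin, Epperlein and Wirth [6] use that theorem in comparing the moment sequences of two fixed distributions. The additional difficulty here is that the relevant moments depend on the strategy itself, so they are not the values of one given analytic function.

## 2. Statement of the problem

There are $m$ machines, whose success probabilities $(p_1,\ldots,p_m)$ have a joint prior distribution $F$. Given these parameters, all trials are independent. A success at stage $k$ is worth $\alpha^{k-1}$, where $\alpha\in(0,1)$ is fixed, and the first failure ends play.

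Decisions are made only after an unbroken run of successes. A strategy is therefore a sequence $\sigma=(\sigma_1,\sigma_2,\ldots)$ of machines. Randomized strategies are mixtures of these and need not be considered. Put
$$q_i=\alpha p_i,\qquad Q_0=1,\qquad Q_k=q_{\sigma_1}\cdots q_{\sigma_k},$$
$$w_k=1+q_{\sigma_{k+1}}+q_{\sigma_{k+1}}q_{\sigma_{k+2}}+\cdots .$$
Multiplied by $\alpha$, the expected payoff is $V(\sigma)=\sum_{k\ge1}\mathrm E\,Q_k$. This is continuous in the product topology, so an optimal strategy exists. With all other choices held fixed, the *advantage* of Machine $i$ over Machine $j$ at stage $k$ is
$$\mathrm E\,[Q_{k-1}(q_i-q_j)w_k].\tag{2.1}$$
Only the $q_i$ enter these formulas. Our results therefore also cover the undiscounted problem for priors under which the $p_i$ are bounded away from 1.

The set of *switches* of $\sigma$ is $T=\{t\ge1:\sigma_{t+1}\ne\sigma_t\}$. For $j\ge0$, let $I_j$ be the set of integers in $[2^j,2^{j+1})$, and let
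$$U_j=\max_{s\in I_j}\ \sum_{t\in T\cap I_j}\log\frac{2^{j+1}}{1+|s-t|}.$$
We call $T$ *sparse* if
$$\sum_{j\ge0}2^{-j}U_j<\infty.\tag{2.2}$$
The quantity $U_j$ counts the switches in $I_j$, with extra weight when they are crowded together. Each logarithm is at least $\log 2$, so (2.2) implies $\sum_{t\in T}1/t<\infty$.

For $m=2$, call $F$ *nondegenerate* if
$$P_F(p_1\ne p_2,\ p_1p_2>0)>0.$$
If this fails, then $p_1=p_2$ almost surely once both machines have succeeded, and all later choices are equally good.

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $\alpha$ and on the given prior or strategy, but not on the stage.

## 3. Two-machine case: necessity

**Theorem 3.1.** *For two machines and any nondegenerate prior, the set of switches of every optimal strategy is sparse.*

Fix an optimal strategy $\sigma$, and write
$$a=\min(q_1,q_2),\quad b=\max(q_1,q_2),\quad \bar q=\tfrac12(q_1+q_2),\quad d=q_1-q_2.$$
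The event $d=0$ contributes nothing to (2.1). All expectations in this section are restricted to its complement, on which $b>0$.

Optimality is used only through the following inequality.

**Lemma 3.1.** *Let $t\in T$, $x=q_{\sigma_t}$ and $y=q_{\sigma_{t+1}}$. For $0<\rho\le\alpha$ define*
$$H_\rho=\begin{cases}(x-y)(x-\rho)/(1-y),&x\ge\rho y,\\ \rho(y-x),&x<\rho y.\end{cases}$$
*Then $\mathrm E[Q_{t-1}H_\rho]\le0$.*

**Proof.** Let $w=w_{t+1}$. Applying (2.1) at stages $t$ and $t+1$ gives
$$\mathrm E[Q_{t-1}(x-y)(1+yw)]\ge0,\qquad \mathrm E[Q_{t-1}x(x-y)w]\le0.$$
Subtracting $\rho$ times the first from the second,
$$\mathrm E\big[Q_{t-1}(x-y)\{(x-\rho y)w-\rho\}\big]\le0.$$
It suffices to show that the factor multiplying $Q_{t-1}$ is at least $H_\rho$. Since $w$ lies between $1/(1-x)$ and $1/(1-y)$, we have $(x-y)w\ge(x-y)/(1-y)$. This settles the case $x\ge\rho y$. If $x<\rho y$, the factor equals $(y-x)\{\rho+(\rho y-x)w\}\ge\rho(y-x)$. ∎

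**Example 3.1.** Suppose $F$ is nondegenerate and some constant $r$ lies strictly between $p_1$ and $p_2$ whenever they differ. Then $H_{\alpha r}>0$ on $\{d\neq0\}$, so an optimal strategy never switches. Compare the two-point "dominant diagonal" case in [1].

For $t\in T$, let $\varepsilon_t=1$ if $\sigma_t=1$ and $\varepsilon_t=-1$ otherwise. Then $x-y=\varepsilon_td$, and $\varepsilon_t$ alternates along $T$. Put
$$Y_\rho=\frac{d(\bar q-\rho)}{1-\bar q},$$
so that $|Y_\rho|\le C|d|$ for $0<\rho\le\alpha$. When $x\ge\rho y$, direct calculation gives
$$H_\rho-\varepsilon_tY_\rho=\frac{d^2(1+\rho-2\bar q)}{2(1-y)(1-\bar q)}.\tag{3.1}$$
When $x<\rho y$, we have $H_\rho\ge0$ and $|d|\ge(1-\alpha)b$. In both cases, therefore,
$$H_\rho-\varepsilon_tY_\rho\ge-Cd^2/b.\tag{3.2}$$
Also, if $Q$ is any product of $k$ factors, each equal to $a$ or $b$, then
$$0\le Q-a^k\le k|d|Q/b.\tag{3.3}$$

**Remark.** The plan is to replace $Q_{t-1}$ in Lemma 3.1 by $a^{t-1}$, which is analytic in $t$. Near most switches, and for a suitable $\rho$, the resulting error has a favorable sign, apart from a negligible term and a term that a second difference removes. Groups of switches then force zeros of an analytic function.

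**Proof of Theorem 3.1.** For $u>0$ let
$$\psi(u)=-u^{-1}\log\mathrm E[\,|d|a^u].$$
This is finite by nondegeneracy. Since $\mathrm E|d|\le1$, it is nonnegative and, by Hölder's inequality, nonincreasing. We shall prove that, for all large $n=2^j$,
$$U_j\le Cn^{0.99}\log n+Cn\{\psi(n/2)-\psi(4n)\}.\tag{3.4}$$
After division by $2^j$, the first term is summable and the second telescopes. Thus (3.4) implies the theorem.

From now on $n$ is large, and
$$L=n^{0.01},\qquad \delta=n^{-0.4}.$$
Each switch contributes at most $\log 2n$ to $U_j$, so we may discard $O(n^{0.99})$ of the switches in $[n,2n)$. If at any point none remain, (3.4) holds.

*Step 1: switches around which both machines are used.* Call a switch $t\in[n,2n)$ *mixed* if each machine is used in at least a fraction $1/L$ of the stages in each of the following intervals:

* $[1,t)$;
* $[t,s)$, for every integer $s$ with $t+2\le s\le2n$.

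An interval of stages containing $k$ uses of one machine contains at most $2k+1$ switches. Applying this to the last switch that fails the first requirement shows that $O(n/L)$ switches fail it.

For the second requirement, take the first failing switch $t$ and an interval $[t,s)$ on which it fails. Then take the first failing switch at or after $s$, and continue. The resulting intervals are disjoint and cover all failing switches. In each, one machine is used $k$ times with $1\le k<(s-t)/L$, so there are at most $3(s-t)/L$ switches. Hence all but $O(n/L)$ switches in $[n,2n)$ are mixed.

Put $a'=a^{1-1/L}b^{1/L}$ and $b'=a^{1/L}b^{1-1/L}$, so that $a\le a'\le b'\le b$. For mixed $t$ and $t+2\le s\le 2n$,
$$Q_{t-1}\le (b')^{t-1},\qquad (a')^{s-t}Q_{t-1}\le Q_{s-1}\le(b')^{s-t}Q_{t-1}.\tag{3.5}$$

*Step 2: locating $\rho$.* For an event $S$ define
$$B_t(S)=\mathrm E[Q_{t-1}d^2/b\,;\,S],$$
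and let $B_t>0$ be the total mass of this measure. Fix $\theta>0$, independent of $n$, with $P_F(a>2\theta,\ d\ne0)>0$. Let $\theta_i=\theta+i\delta$, and let $M$ be the least index with $\theta_M\ge\alpha$. For $0\le i\le M$ put
$$S_i^+=\{a'>\theta_i+\delta\},\qquad S_i^-=\{b'<\theta_i\}.$$

Let $\tau_i$ be the first mixed switch $t$ at which $B_t(S_i^+)>n^{-3}B_t(S_i^-)$, with $\tau_i=\infty$ if there is none. Then $\tau_0\le\tau_1\le\cdots\le\tau_M=\infty$. Moreover, $\tau_0$ is the first mixed switch, because for mixed $t$ we have $B_t(S_0^-)\le\theta^{t-1}$ and $B_t(S_0^+)\ge c(2\theta)^{t-1}$.

Call a mixed switch *good* if its distance from every $\tau_i$ exceeds $n^{0.58}$. Since $M=O(n^{0.4})$, only $O(n^{0.98})$ mixed switches are not good.

Let $t$ be good, with $\tau_i<t<\tau_{i+1}$. By the definition of $\tau_{i+1}$, we have $B_t(S_{i+1}^+)\le n^{-3}B_t$. By (3.5), applied from stage $\tau_i$,
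$$B_t(S_i^-)\le n^3\Big(\frac{\theta_i}{\theta_i+\delta}\Big)^{t-\tau_i}B_t(S_i^+)\le n^{-3}B_t.$$
Thus the event $S_{\rm far}=S_i^-\cup S_{i+1}^+$ satisfies
$$B_t(S_{\rm far})\le2n^{-3}B_t,\tag{3.6}$$
and outside this event
$$a'\le\theta_i+2\delta,\qquad b'\ge\theta_i.\tag{3.7}$$

*Step 3: the analytic function.* Convolve the step function
$$u\longmapsto\theta+\delta\,\#\{i:1\le i<M,\ \tau_i\le u\}$$
with the normal density of mean 0 and standard deviation $n^{0.55}$. The result extends to an entire function $\rho(z)$, with values in $[\theta,\alpha]$ on the real line, and
$$|\rho(z)|\le\exp\{(\operatorname{Im}z)^2/(2n^{1.1})\}.\tag{3.8}$$
If $t$ is good and $\tau_i<t<\tau_{i+1}$, the normal tail bound gives
$$|\rho(u)-\theta_i|\le n^{-5}\quad\text{for real }u\text{ with }|u-t|\le L.\tag{3.9}$$
For $\operatorname{Re}z>1$ define
$$\Phi(z)=\mathrm E[a^{z-1}Y_{\rho(z)}],$$
$$G(z)=\Phi(z+2)-2\rho(z+1)\Phi(z+1)+\rho(z)\rho(z+1)\Phi(z).$$
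Since $Y_\rho$ is affine in $\rho$, both functions are analytic. They are real on the real axis.

*Step 4: four switches give a zero.* Divide the switches in $[n,2n)$ into successive groups of four consecutive switches $t_1<t_2<t_3<t_4$, with at most three left over. Keep a group if its members are all good and $t_4-t_1\le L$. In all, $O(n^{0.99})$ switches have now been discarded.

Fix a group that is kept. Its members share the same index $i$. For integers $t\in[t_1,t_4]$ put $D(t)=\prod_{t_1\le s<t}\rho(s)$. By (3.9),
$$\theta^L\le D(t)\le1,\qquad D(t)=\theta_i^{\,t-t_1}\{1+O(n^{-4})\}.$$
We claim that there is an affine function $\ell$ such that
$$\varepsilon_t\{\Phi(t)+D(t)\ell(t)\}\le-cB_t/L\qquad(t=t_1,t_2,t_3,t_4).\tag{3.10}$$

Let $t$ be one of the four switches, and write $\rho=\rho(t)$. Lemma 3.1 says that $\varepsilon_t\Phi(t)+\mathrm EZ\le0$, where
$$\begin{aligned}Z&=Q_{t-1}H_\rho-\varepsilon_ta^{t-1}Y_\rho\\&=Q_{t-1}(H_\rho-\varepsilon_tY_\rho)+\varepsilon_t(Q_{t-1}-a^{t-1})Y_\rho.\end{aligned}\tag{3.11}$$
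Split the complement of $S_{\rm far}$ into $S_{\rm wide}$, where $|d|>\delta L^2$, and $S_{\rm close}$, where $|d|\le\delta L^2$. These three events are the same for all four switches.

(a) On $S_{\rm far}$, inequalities (3.2), (3.3) and (3.6) give
$$\mathrm E[Z;S_{\rm far}]\ge-CnB_t(S_{\rm far})\ge-Cn^{-2}B_t.$$

(b) On $S_{\rm wide}$, (3.7) and the arithmetic–geometric mean inequality give $b-\theta_i\ge b-b'\ge|d|/L$. If $a<\theta/2$, then $\theta_i-a\ge\theta/2$. If $a\ge\theta/2$, then
$$\theta_i-a\ge a'-a-2\delta\ge\frac aL\log\frac ba-2\delta\ge\frac{\theta|d|}{2L}-2\delta.$$
Since $|d|/L>\delta L$, it follows from (3.9) that $b-\rho$ and $\rho-a$ are both at least $c|d|/L$. Either branch of the definition of $H_\rho$ now gives $H_\rho\ge cd^2/L$.

Because $t$ is mixed,
$$a^{t-1}\le Q_{t-1}(a/b)^{(t-1)/L}\le Q_{t-1}e^{-\sqrt n}.$$
Also $|Y_\rho|\le Cnd^2$ and $b\ge\theta$ on this event. The first line of (3.11) therefore yields
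$$\mathrm E[Z;S_{\rm wide}]\ge cB_t(S_{\rm wide})/L.$$

(c) On $S_{\rm close}$, (3.7) shows that $a$ and $b$ are both within $\eta=2\delta L^2=2n^{-0.38}$ of $\theta_i$. Hence $x\ge\rho y$ and $1+\rho-2\bar q\ge(1-\alpha)/2$. By (3.1), the first term in the second line of (3.11) contributes at least $cB_t(S_{\rm close})$.

To treat the other term, let $r=t-t_1$ and $X=Q_{t_1-1}-a^{t_1-1}$. We make three replacements in $\mathrm E[(Q_{t-1}-a^{t-1})Y_\rho;S_{\rm close}]$.

* Replace $Y_\rho$ by $Y_{\theta_i}$. By (3.3) and (3.9), the error is $O(n^{-4}B_t)$. Note that $|Y_{\theta_i}|\le C\eta|d|$ on $S_{\rm close}$.
* Replace $Q_{t-1}-a^{t-1}$ by $a^rX$. Their difference is $Q_{t-1}-a^rQ_{t_1-1}$, which lies between 0 and $L|d|Q_{t-1}/b$ by (3.3). The error is $O(L\eta B_t)$.
* Replace $a^r$ by $D(t)\{1+r(a/\theta_i-1)\}$. Since $L\eta\to0$, their difference is $O(L^2\eta^2a^r)$. Also $0\le a^rX\le2n|d|Q_{t-1}/b$. The error is $O(nL^2\eta^3B_t)$.

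The total error is $O(n^{-0.12}B_t)$. What remains is $D(t)\ell(t)$, where
$$\ell(t)=\mathrm E\big[XY_{\theta_i}\{1+(t-t_1)(a/\theta_i-1)\};S_{\rm close}\big].$$
This function is affine in $t$. All errors in (a) and (c) are $o(B_t/L)$, so adding (a), (b) and (c) and using (3.6) proves (3.10).

Let $g=\Phi/D+\ell$ on the integers of $[t_1,t_4]$. By (3.10), its values at the four switches alternate in sign. The divided differences $g[t_1,t_2,t_3]$ and $g[t_2,t_3,t_4]$ therefore have opposite signs, and the first has absolute value at least $cB_{t_1}/L^3$.

Twice a second divided difference at integer points is a weighted average of the ordinary second differences between those points. Here these are
$$g(s+2)-2g(s+1)+g(s)=G(s)/D(s+2).$$
So $G$ takes both signs on $[t_1,t_4]$, and this interval contains points $\zeta$ and $\xi$ with
$$G(\zeta)=0,\qquad |G(\xi)|\ge e^{-CL}B_{t_1}.\tag{3.12}$$
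Different groups give different zeros.

*Step 5: counting the zeros.* Put $\widetilde G(z)=G(z)e^{z\psi(4n)}$. For $n/2\le u\le5n/2$, monotonicity of $\psi$ gives $\mathrm E[|d|a^{u-1}]\le Ce^{-u\psi(4n)}$. Together with (3.8), this shows that
$$|\widetilde G(z)|\le\exp(Cn^{0.9})\quad\text{on the disc }|z-3n/2|\le n.$$
On the other hand, for $t\ge n$ the Cauchy–Schwarz inequality gives
$$B_t\ge\mathrm E[d^2a^t]\ge(\mathrm E[|d|a^{t/2}])^2\ge e^{-t\psi(n/2)}.$$
At each of the points $\xi$ in (3.12), therefore,
$$|\widetilde G(\xi)|\ge\exp\big(-CL-2n\{\psi(n/2)-\psi(4n)\}\big).$$
Divide $\widetilde G$ by the Blaschke factors of the disc at the zeros $\zeta$, one from each group, and apply the maximum principle. We obtain
$$\sum_\zeta\log\frac1{\beta(\xi,\zeta)}\le Cn^{0.9}+2n\{\psi(n/2)-\psi(4n)\},\tag{3.13}$$
where, since $\xi,\zeta\in[n,2n]$,
$$\beta(\xi,\zeta)=\frac{n|\xi-\zeta|}{n^2-(\xi-3n/2)(\zeta-3n/2)}\le\min\Big\{\frac45,\ \frac{4|\xi-\zeta|}{3n}\Big\}.$$

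Finally, fix $s\in I_j$ and take $\xi$ from the kept group nearest to $s$. Let $t$ belong to any kept group, let $\zeta$ be the zero of that group, and suppose $|s-t|\ge L$. Then $|\xi-\zeta|\le2|s-t|+2L\le4|s-t|$, so
$$\log\frac{2n}{1+|s-t|}\le\log\frac{8n}{|\xi-\zeta|}\le C\log\frac1{\beta(\xi,\zeta)}.$$
Each zero is used at most four times. The switches that were discarded or lie within $L$ of $s$ contribute $O(n^{0.99}\log n)$. Thus (3.13) gives (3.4). ∎

## 4. Two-machine case: sufficiency

Together with Theorem 3.1, the next result identifies the strategies that are optimal for some nondegenerate prior.

**Theorem 4.1.** *Let $\sigma$ be a two-machine strategy whose set of switches is sparse. There is a prior with a density on $(0,1)^2$ for which $\sigma$ is the unique optimal strategy.*

The two machines will differ by a small amount, governed by a function $h$. The part of the advantage (2.1) that is linear in $h$ must have prescribed signs, and it must dominate the quadratic part at every stage.

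**Lemma 4.1.** *Let $T$ be sparse. There is a continuous real function $h$ on $[0,\infty)$, with $|h|\le1$, whose Laplace transform $f$ satisfies, for every integer $s\ge1$,*
$$(-1)^{\#(T\cap[1,s))}f(s+1)\ \ge\ s\int_0^\infty h(x)^2e^{-(s+1)x}\,dx\ >\ 0.\tag{4.1}$$
*If $\#(T\cap[1,s])=O(\sqrt s)$, then also $|f(s+1)|\ge c\exp(-s^{0.6})$.*

**Proof.** For an analytic function $g$ and $u>0$ with $g(u)\ne0$, let
$$R(g,u)=\sup_{y\in\mathbb R}\frac{|g(u/2+\mathrm iy)|^2}{|g(u)|}.$$
This is submultiplicative in $g$. For $g(z)=(1+z)^{-1}$ it equals $(1+u)/(1+u/2)^2$, which is at most 1, and at most $8/9$ when $u\ge1$.

Let $\varphi(z)=(1-z)/(1+z)^4$. We claim that
$$R(\varphi,u)\le\begin{cases}1,&u\le1/3\text{ or }u\ge3,\\ 4/|1-u|,&1/3<u<3.\end{cases}\tag{4.2}$$
For $0\le x\le1/3$ we have $1+x\le2(1-x)$. Differentiation then shows that $|\varphi(x+\mathrm iy)|$ is largest at $y=0$, and that $\log\varphi$ is convex on $[0,1/3]$. Since $\varphi(0)=1$, this proves (4.2) for $u\le1/3$. The other cases follow from $|\varphi(x+\mathrm iy)|\le(1+x)^{-3}$ for $x\geq 0$, which gives
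$$R(\varphi,u)\le\frac{1+u}{|1-u|}\Big\{\frac{1+u}{(1+u/2)^2}\Big\}^3.$$

Put $\lambda_t=t+3/2$ and $K_j=9\big(j+1+6\sum_{|i-j|\le3}U_i\big)$. Define
$$f_0(z)=\prod_{t\in T}\varphi(z/\lambda_t)\prod_{j\ge0}(1+z/2^j)^{-K_j},\qquad f(z)=\frac{f_0(z)}{(1+z)^2}.$$
By sparseness, $\sum1/\lambda_t$ and $\sum2^{-j}K_j$ are finite. The products therefore converge locally uniformly on $\operatorname{Re}z>-1$, and $|f_0|\le1$ on $\operatorname{Re}z\ge0$. The zeros of $f$ are the $\lambda_t$, and they are simple. Hence $f(s+1)$ is nonzero and has the sign required in (4.1).

By the Paley–Wiener theorem [9, Theorem 19.2], a function analytic in the right half-plane, with uniformly bounded $L^2$ norms on vertical lines, is the Laplace transform of a function in $L^2(0,\infty)$. For $f$ this function is
$$h(x)=\frac1{2\pi}\int_{-\infty}^\infty f(\mathrm iy)e^{\mathrm ixy}\,dy.$$
It is real, continuous, bounded by $1/2$, and not identically zero.

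Let $s\in I_j$ and $u=s+1$. By (4.2), a factor $\varphi(z/\lambda_t)$ can have $R>1$ only if $u/3<\lambda_t<3u$. In that case $t\in I_i$ for some $i$ with $|i-j|\le3$. We have $\lambda_t\le2^{i+2}$ and $|\lambda_t-u|\ge(1+|s-t|)/4$. If $s'$ is the point of $I_i$ nearest to $s$, it follows that
$$\log\frac{4\lambda_t}{|\lambda_t-u|}\le5\log2+\log\frac{2^{i+1}}{1+|s'-t|}\le6\log\frac{2^{i+1}}{1+|s'-t|}.$$
So the first product contributes at most $\exp(6\sum_{|i-j|\le3}U_i)$ to $R(f_0,u)$. The $j$th factor of the second product contributes at most $(8/9)^{K_j}\le e^{-K_j/9}$, and each other factor at most 1. Thus $R(f_0,u)\le e^{-j-1}\le1/s$. By Plancherel's formula,
$$\int_0^\infty h^2e^{-ux}\,dx=\frac1{2\pi}\int|f(u/2+\mathrm iy)|^2\,dy\le\frac{|f_0(u)|}{4s(1+u/2)^3}\le\frac{|f(u)|}s.$$
This proves (4.1).

Now suppose $\#(T\cap[1,s])=O(\sqrt s)$. The $O(\sqrt u)$ factors with $\lambda_t\le3u$ each contribute $O(\log u)$ to $-\log|f(u)|$. Those with $\lambda_t>3u$ contribute $O(\sum_{\lambda_t>3u} u/\lambda_t)=O(\sqrt u)$ in total. Since $K_j=O((j+1)2^{j/2})$, the second product contributes $O(\sqrt u\log^2u)$. The last assertion follows. ∎

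**Proof of Theorem 4.1.** We may assume $\sigma_1=1$. Take $h$ from Lemma 4.1, and write $h^+$ and $h^-$ for its positive and negative parts. Let $X$ have density $\kappa(1-\alpha e^{-x})e^{-x}$ on $\{x>0:h(x)\ne0\}$, where $\kappa$ is the normalizing constant. Let $W$ be uniform on $(0,1)$ and independent of $X$. With $\gamma=(1-\alpha)/2$, set
$$p_1=e^{-X}\{1-\gamma Wh^-(X)\},\qquad p_2=e^{-X}\{1-\gamma Wh^+(X)\}.$$
The larger coordinate has a density, and given it the smaller is uniform on an interval. So the pair has a density.

In the notation of Section 3, $b=\alpha e^{-X}$, $a=b(1-\gamma W|h|)$ and $d=\gamma Wbh$. Whatever choices are made at the other stages,
$$\frac{b^{s-1}}{1-b}\ \ge\ Q_{s-1}w_s\ \ge\ \frac{a^{s-1}}{1-a}\ \ge\ \frac{b^{s-1}}{1-b}\Big(1-\frac{s\gamma W|h|}{1-\alpha}\Big).$$
Hence the advantage of Machine 1 over Machine 2 at stage $s$ is $\kappa\gamma\alpha^s\{\tfrac12f(s+1)+r_s\}$, where by (4.1)
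$$|r_s|\le\frac s6\int_0^\infty h^2e^{-(s+1)x}\,dx\le\frac16|f(s+1)|.$$
Now $f(s+1)>0$ exactly when $\sigma_s=1$. So Machine $\sigma_s$ is better at stage $s$ by at least
$$\tfrac13\kappa\gamma\alpha^s|f(s+1)|,\tag{4.3}$$
regardless of the other choices. An optimal strategy exists, and it must agree with $\sigma$ at every stage. ∎

The following corollary puts the criterion in more familiar terms. Write $N(n)=\#(T\cap[1,n])$. Call $T$ *attainable* if it is the set of switches of an optimal strategy for some nondegenerate two-machine prior.

**Corollary 4.1.** *A set $T$ is attainable if and only if it is sparse. In particular:*

(i) *If $T$ is attainable, then $\sum_{t\in T}1/t<\infty$, and so $N(n)/n\to0$.*

(ii) *If $\sum_{t\in T}\log\log(t+2)/t<\infty$, then $T$ is attainable.*

(iii) *If the gaps between successive members of $T$ are nondecreasing, then $T$ is attainable if and only if $\sum_{t\in T}1/t<\infty$.*

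(iv) *Let $g$ be positive and nondecreasing. Some attainable set has $N(n)\ge g(n)$ for all large $n$ if and only if $\sum_n g(n)/n^2<\infty$.*

**Proof.** The equivalence and (i) follow from Theorems 3.1 and 4.1. Let $N_j=\#(T\cap I_j)$. If the points of $T\cap I_j$ are at least $v$ apart, the $k$th nearest to any $s$ is at distance at least $(k-1)v/2$. Therefore
$$U_j\le j+1+\sum_{k\ge1}\log^+\frac{2^{j+2}}{kv}\le j+1+\frac{2^{j+2}}v.\tag{4.4}$$
The same observation with $v=1$ gives $U_j\le N_j\log(2^{j+2}e/N_j)$. For $j\ge1$ it follows that
$$2^{-j}U_j\le\max(2^{-j}N_j,\ j^{-2})\log(4ej^2),$$
which proves (ii).

For (iii), assume $T$ is infinite. Let $v$ be the gap that follows the last member of $T$ below $2^j$. Then $vN(2^j)\ge2^j-\min T$, so (4.4) gives $U_j\le j+1+8N(2^j)$ for large $j$. It remains to note that $\sum_j2^{-j}N(2^j)\le2\sum_{t\in T}1/t$.

In (iv), necessity follows from (i) and $\sum_nN(n)/n^2\le2\sum_{t\in T}1/t$. Conversely, convergence implies $\sum_j2^{-j}g(2^j)<\infty$. For large $j$, put $N_j=\lceil g(2^{j+2})\rceil$ points in $I_j$, spaced $\lfloor2^j/N_j\rfloor$ apart. The resulting set is sparse by (4.4), and $N(n)\ge N_j\ge g(n)$ for $n\in I_{j+1}$. ∎

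**Example 4.1.** The number of switches does not by itself decide attainability. For large $j$, place $N_j=\lfloor2^j/(j\log^2j)\rfloor$ switches in $I_j$, so that $\sum_{t\in T}1/t<\infty$. If they are evenly spaced, $T$ is attainable by (4.4). If they are consecutive, then $U_j\ge N_j\log j$, the series (2.2) diverges, and $T$ is not attainable.

## 5. Three-machine case

With a third machine the conclusion of Theorem 3.1 fails, even if that machine is used only rarely.

**Theorem 5.1.** *Let $\sigma$ be any three-machine strategy that uses Machine 3 exactly at the stages $1,4,9,\ldots$. There is a prior on $(0,1)^3$ for which $\sigma$ is the unique optimal strategy. In particular, there is a prior whose unique optimal strategy switches after every success.*

Let $r(k)=\lfloor\sqrt k\rfloor$ be the number of uses of Machine 3 through stage $k$. This count provides a second variable for interpolation. One stage among the first $16t$ can then be isolated by polynomials of degree $O(\sqrt t)$ in each variable.

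**Lemma 5.1.** *For each integer $t\ge1$ there is a finitely supported signed measure $\mu_t$ on $[1/2,1]^2$ such that, for $1\le k\le16t$,*
$$\int u^{r(k)}v^k\,d\mu_t(u,v)=\begin{cases}1,&k=t,\\0,&k\ne t.\end{cases}$$
*Its total variation satisfies $1\le\|\mu_t\|\le\exp(C\sqrt t\log2t)$.*

**Proof.** Let $J=\lceil4\sqrt t\rceil$, and take the nodes $1-l/(2tJ)$, $0\le l\le J$. The coefficients of their Lagrange polynomials are at most $(4tJ)^J$ in absolute value. For $0\le i\le J$, interpolation therefore gives a signed measure $\omega_i$ on the nodes, of total variation at most $(J+1)(4tJ)^J$, that extracts the coefficient of $z^i$ from every polynomial of degree at most $J$. Put
$$d\mu_t(u,v)=v^{-r(t)^2}\,d\omega_{r(t)}(u)\,d\omega_{t-r(t)^2}(v).$$
For $k\le16t$, the integral in $u$ vanishes unless $r(k)=r(t)$. In that case $0\le k-r(t)^2\le J$, and the integral in $v$ selects $k=t$. The upper bound on $\|\mu_t\|$ follows because $v^{-r(t)^2}\le(1-1/(2t))^{-t}\le2$ at the nodes. The lower bound follows from the case $k=t$. ∎

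**Proof of Theorem 5.1.** The prior has two components. The first fixes the uses of Machine 3, and the second decides between Machines 1 and 2.

Apply the construction of Theorem 4.1 to the two-machine strategy that uses its first machine exactly at the squares. Its switches are sparse by Corollary 4.1. Let $p_3$ be the parameter of that first machine, and let $p_1=p_2$ be the parameter of the second. Call the resulting prior $F_0$. Under $F_0$, Machines 1 and 2 are interchangeable. By (4.3) and Lemma 4.1, deciding as $\sigma$ does whether to use Machine 3 at stage $s$ gains at least
$$c\,\alpha^s\exp(-s^{0.6}),\tag{5.1}$$
whatever the other choices.

For the second component, let $\lambda\ge1$ be a constant to be chosen. Let $\varepsilon_k=1$ if $\sigma_k=1$, and $\varepsilon_k=-1$ otherwise. Put
$$e_k=\alpha^k\exp(-\lambda k^{3/4}),\qquad m_k=\varepsilon_ke_k-\varepsilon_{k+1}e_{k+1},\qquad \beta_t=\alpha\exp(-\tfrac34\lambda t^{-1/4}).$$
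Then $|m_k|\le2e_k$ and $\sum_{k\ge s}m_k=\varepsilon_se_s$. Let $\nu_t$ be $m_t\beta_t^{-t}$ times the image of $\mu_t$ under the map $(u,v)\mapsto(u,q)=(u,\beta_tv)$. By Lemma 5.1,
$$\int u^{r(k)}q^k\,d\nu_t=m_t\mathbf 1_{\{k=t\}}\qquad(1\le k\le16t),\tag{5.2}$$
$$\int q^k\,d|\nu_t|\le2\|\mu_t\|\alpha^ke^{-\lambda\ell_t(k)}\qquad(k\ge0),\tag{5.3}$$
where $\ell_t(k)=\frac14t^{3/4}+\frac34kt^{-1/4}$ is the tangent line to $k^{3/4}$ at $t$. It satisfies
$$\ell_t(k)\ge\max(k^{3/4},\tfrac14t^{3/4}),\qquad \ell_t(k)\ge\tfrac32k^{3/4}\ \text{ if }k>16t.\tag{5.4}$$

Let $\eta_t=(1-\alpha)/(256\,t^3\|\mu_t\|)$. Define a positive measure $\Pi$ as follows. For every $t$ and every atom $(u,q)$ of $\nu_t$, of signed mass $\omega$, place mass $|\omega|/\eta_t$ at the parameter point
$$(q_1,q_2,q_3)=\begin{cases}(q,\ q(1-\eta_t),\ qu),&\omega>0,\\ (q(1-\eta_t),\ q,\ qu),&\omega<0.\end{cases}$$
These points lie in $(0,\alpha)^3$. By (5.3) and (5.4), for $k\ge0$,
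$$\int(\max_iq_i)^k\,d\Pi\le C\alpha^ke^{-\lambda k^{3/4}/2}\sum_{t\ge1}t^3\|\mu_t\|^2e^{-\lambda t^{3/4}/8}\le C\alpha^ke^{-\lambda k^{3/4}/2}.\tag{5.5}$$
In particular, $\Pi$ is finite.

Consider any strategy that uses Machine 3 exactly at the squares, and let $s$ be a nonsquare. Computed with $\Pi$, the advantage of Machine 1 over Machine 2 at stage $s$ is
$$\sum_{k\ge s}\sum_{t\ge1}\int u^{r(k)}q^k(1-\eta_t)^{n}\,d\nu_t.$$
Here $n$ depends on $k$, $s$, the strategy and the atom, and $0\le n<k$. By (5.2), the $k$th term differs from $m_k$ by at most
$$\sum_{t<k/16}\int q^k\,d|\nu_t|+k\sum_{t\ge k/16}\eta_t\int q^k\,d|\nu_t|.$$
By (5.3) and (5.4), the first sum is at most $2ke_k\exp(C\sqrt k\log2k-\lambda k^{3/4}/2)$. Choose $\lambda$ so large that this is at most $(1-\alpha)e_k/4$ for all $k\ge1$. The second is at most
$$\frac{1-\alpha}{256}\cdot32\,e_k\sum_{t\ge1}t^{-2}\le\frac{1-\alpha}4\,e_k.$$
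Since $\sum_{k\ge s}e_k\le e_s/(1-\alpha)$, the advantage is within $e_s/2$ of $\varepsilon_se_s$. It therefore strictly favors Machine $\sigma_s$.

Now let $F$ be proportional to $F_0+\chi\Pi$, where $\chi>0$. By (5.5), changing the choice at stage $s$ in any strategy changes its payoff under $\Pi$ by at most $C\alpha^s\exp(-\lambda s^{3/4}/2)$. Choose $\chi$ so small that $\chi$ times this bound is less than (5.1) for every $s$. An optimal strategy for $F$ must then use Machine 3 exactly at the squares. At every other stage $F_0$ is indifferent between Machines 1 and 2, while $\Pi$ strictly favors $\sigma_s$. Hence $\sigma$ is the only optimal strategy.

For the last assertion, use Machine 1 at the odd nonsquares and Machine 2 at the even nonsquares. ∎

The theorem extends to every $m>3$ by adding machines that always fail.

## 6. Conclusions

For two machines with geometric discounting and termination at the first failure, a form of the stay-on-a-winner rule holds under every nondegenerate prior. Along a run of successes, an optimal strategy stays on the winner at all stages outside a sparse set. Nothing stronger can be said about the sequence of choices without further assumptions on the prior, since every sparse set is the set of switches of a uniquely optimal strategy. In particular, the eventual use of a single machine, known for separated priors with finite support, does not extend to prior densities.

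With three or more dependent machines even this weaker rule fails: the unique optimal strategy may abandon every machine as soon as it succeeds. We have not characterized the full class of optimal strategies in that case.
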